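# On the Local Suboptimality of Accurate Koopman Model Predictive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Koopman model predictive control (MPC) is expected to outperform Taylor-linearized MPC because a lifted linear model predicts better. We determine how much better prediction can gain near an equilibrium. We consider quadratic costs and smooth plants whose linearization is stabilizable, with an invertible state matrix and a full-column-rank input matrix. Let $k$ be the lowest degree of a nonlinear term involving the input or a controllable state. Every Koopman LQR whose model is first-order consistent and has closed-loop error $o(\|x\|^k)$ exceeds the optimal cost by $\Gamma(x)+o(\|x\|^{2k})$. Here $\Gamma$ is an explicit form of degree $2k$ that does not depend on the dictionary. We prove that $\Gamma\neq0$ for **every** such plant with $k<\infty$ and almost all cost weights. The expansion comes with a sharp accuracy–optimality inequality that is uniform over all lifted linear models. A finite-horizon version covers consistent Koopman MPC with arbitrary terminal ingredients. Two consequences hold for almost all weights. With a controllable linearization, such accurate models do not improve the order of suboptimality of Taylor LQR. For analytic plants, Koopman LQR can be asymptotically consistent, accurate and optimal near the origin if and only if all nonlinearities are generated by an autonomous subsystem.

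## 1. Introduction

Koopman MPC lifts the state of a nonlinear plant through a dictionary of observables and plans with a linear model of the lifted state (Korda and Mezić, 2018). The online problem is convex, as it is for MPC based on a Taylor linearization. Unlike the Taylor model, the lifted model can be refined by enlarging the dictionary. This suggests that a rich dictionary could deliver the performance of nonlinear optimal control at the price of a convex program.

Shang, Cortés and Zheng (2025) support this expectation in three ways. They show that Koopman LQR is optimal when the lifted model is exact. They prove local exponential stability of Koopman LQR and MPC when the one-step error is small *along the closed loop*. They also report lower cost than Taylor-linearized MPC on an inverted pendulum.

Exact models are now known to be rare. Shang, Haseli, Cortés and Zheng (2026) show that they require all nonlinearities to come from an autonomous subsystem, and Heeg and Worthmann (2026) prove a continuous-time counterpart. These results concern prediction under *all* inputs, so they leave the control question open. A controller uses one input at each state, and its model can be accurate along the closed loop even when no exact embedding exists. Does that weaker accuracy lead to optimal control?

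We answer this question locally, for plants satisfying Assumption 1 below.

- We associate with the plant a form $\Gamma$ of degree $2k$. For every plant with $k<\infty$, it is nonzero for almost all weights (Theorem 1).
- For every lifted linear model, suboptimality, closed-loop prediction error and Jacobian mismatch cannot all be small compared with $\Gamma$ (Theorem 2). Any two of them can be made small, and the constant $\Gamma$ is attained (Proposition 1).
- With a controllable linearization, Taylor LQR already has suboptimality $O(\|x\|^{2k})$ (Proposition 2). Accurate, consistent lifting then yields at best a constant factor for almost all weights, and it can be harmful.
- For analytic plants and almost all weights, we characterize when Koopman LQR can be asymptotically consistent, accurate and optimal (Theorem 3). This is a converse to the optimality result of Shang et al. (2025).
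- For consistent models, the obstruction extends to MPC with arbitrary terminal ingredients (Theorem 4) and to the stabilizing scheme of that paper (Theorem 5).

Remark 2 compares these results with earlier work. Section 2 states the problem. Sections 3 and 4 treat Koopman LQR and Koopman MPC. Section 5 gives examples, Section 6 concludes, and the appendix contains the remaining proofs.

## 2. Preliminaries and Problem Statement

Consider the plant
$$x_{t+1}=f(x_t,u_t)=A_0x_t+B_0u_t+d(x_t,u_t),\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m,\tag{1}$$
where $A_0,B_0$ are the Jacobians of $f$ at the origin.

**Assumption 1.** The map $f$ is $C^\infty$ and $f(0,0)=0$. The pair $(A_0,B_0)$ is stabilizable, $A_0$ is invertible, and $B_0$ has full column rank.

Invertibility of $A_0$ is automatic for an exactly sampled differential equation. Choose coordinates $x=(\xi,\zeta)$, with $\xi\in\mathbb R^{n_c}$, in which
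$$A_0=\begin{bmatrix}A_1&A_{12}\\0&A_2\end{bmatrix},\qquad B_0=\begin{bmatrix}B_1\\0\end{bmatrix},\qquad (A_1,B_1)\text{ is controllable}.$$
We call $s=(\xi,u)$ the *steerable variables*. Let $d_j$ be the homogeneous Taylor term of $d$ of degree $j$.

**Definition 1.** The *steerable order* $k$ is the least $j\ge2$ for which $d_j$ depends on $s$. If there is none, $k=\infty$.

For a controllable linearization, $k$ is simply the degree of the first nonlinear term.

### 2.1 Optimal control and Taylor linearization

Fix $Q,R\succ0$. Let $\mathcal H$ be the Hilbert space of square-summable sequences $y=(y_t)_{t\ge0}$, $y_t=(x_t,u_t)$, with
$$\langle y,y'\rangle=\sum_{t\ge0}\left(x_t^{\mathsf T}Qx_t'+u_t^{\mathsf T}Ru_t'\right).$$
The cost of a trajectory is $\|y\|^2$. The optimal cost $J^*(x)$ is its infimum over trajectories of (1) starting at $x$.

Let $P_0$ and $K_0$ be the Riccati matrix and LQR gain of $(A_0,B_0,Q,R)$. Set $F=A_0+B_0K_0$ and $W=R+B_0^{\mathsf T}P_0B_0$. The matrix $F=(I+B_0R^{-1}B_0^{\mathsf T}P_0)^{-1}A_0$ is Schur and invertible. *Taylor LQR* is the law $u=K_0x$. Its trajectory for the linearized plant is $\bar y_t=(\bar x_t,K_0\bar x_t)$, where $\bar x_t=F^tx$.

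Let $\mathcal N\subset\mathcal H$ be the closed subspace of trajectories of the linearized plant that start at zero. Let $\mathcal N_N$ consist of those with $h_t=0$ for $t\ge N$. We write $\Pi$ and $\Pi_N$ for the orthogonal projections onto these subspaces.

### 2.2 Koopman models

A *Koopman model* consists of a map $\Psi:\mathbb R^n\to\mathbb R^{n_z}$ and matrices $A,B,C$, with $\Psi(0)=0$ and $C\Psi(x)=x$. Its one-step error is
$$e(x,u)=\Psi(f(x,u))-A\Psi(x)-Bu.$$
The model is *consistent* if $T=\Psi'(0)$ exists and $e(x,u)=o(\|(x,u)\|)$. In that case
$$AT=TA_0,\qquad B=TB_0,\qquad CT=I.\tag{2}$$
Shang et al. (2025) propose this error condition as a way to meet their stability hypothesis. Abuduweili and Liu (2026) call it tangent invariance and impose it, relative to a fitted Jacobian, during training.

Suppose the Riccati equation of $(A,B,C^{\mathsf T}QC,R)$ has a solution $P\succeq0$ whose gain $K$ makes $A_K=A+BK$ Schur. Stabilizability and detectability suffice for this. The law $u=K\Psi(x)$ is then a *Koopman LQR*. We write $e_{\rm cl}(x)=e(x,K\Psi(x))$ and $\|z\|_P^2=z^{\mathsf T}Pz$.

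### 2.3 Problem statement

Fix a Koopman LQR and an initial state $x$. Let $y$ be its closed-loop trajectory on the plant (1), and let
$$\hat y_t=\big(CA_K^t\Psi(x),\,KA_K^t\Psi(x)\big)$$
be the trajectory that it plans at time zero. Let $\mathcal N_{\rm mod}$ be the set of sequences $(Cz_t,u_t)$ produced by square-summable trajectories of $z^+=Az+Bu$ with $z_0=0$. We study
$$\mathcal E(x)=\|y\|^2-J^*(x),\qquad \varepsilon(x)=\|y-\hat y\|,\qquad \eta=\sup_{h\in\mathcal N,\ \|h\|=1}\operatorname{dist}(h,\mathcal N_{\rm mod}).$$
These are the *excess cost*, the *closed-loop prediction error* and the *Jacobian mismatch*. The first two may be infinite. None of them changes under an invertible linear change of lifted coordinates. We ask how small they can be simultaneously when the dictionary is unrestricted.

## 3. Infinite-horizon Koopman LQR

### 3.1 A dictionary-independent obstruction

For $h\in\mathcal N$, define
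$$\sigma_x(h)=\sum_{t\ge0}(P_0\bar x_{t+1})^{\mathsf T}d_k'(\bar y_t)\,h_t.\tag{3}$$
This functional prices the change in the nonlinearity caused by a change of plan. A linear predictor can forecast the nonlinearity, but its forecast does not react to the planned inputs, so it misses this term. Set
$$\Gamma(x)=\sup_{h\in\mathcal N,\ \|h\|\le1}\sigma_x(h)^2,\qquad \Gamma_N(x)=\sup_{h\in\mathcal N_N,\ \|h\|\le1}\sigma_x(h)^2.$$
Both are homogeneous polynomials of degree $2k$, possibly zero. Finitely supported elements are dense in $\mathcal N$ by controllability of $(A_1,B_1)$, so $\Gamma_N\uparrow\Gamma$.

To evaluate $\Gamma$, parametrize $h=(h^x_t,h^u_t)\in\mathcal N$ by the *coordinates* $v_t=h_t^u-K_0h_t^x$. Completing the square gives $\|h\|^2=\sum_t v_t^{\mathsf T}Wv_t$. Also $\sigma_x(h)=\sum_tq(F^tx)^{\mathsf T}v_t$, where
$$q(x)=\partial_ud_k(\bar y_0)^{\mathsf T}P_0\bar x_1+\sum_{t\ge1}\left(d_k'(\bar y_t)\begin{bmatrix}I\\K_0\end{bmatrix}F^{t-1}B_0\right)^{\!\mathsf T}P_0\bar x_{t+1}.$$
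Hence
$$\Gamma(x)=\sum_{t\ge0}\|q(F^tx)\|^2_{W^{-1}}.\tag{4}$$

The terms in (3) can cancel for particular weights. Our first theorem shows that no plant makes them cancel for a set of weights of positive measure.

**Theorem 1.** *Let Assumption 1 hold and $k<\infty$. For all positive definite $(Q,R)$ outside a relatively closed set of measure zero, the polynomials $\Gamma$ and $\Gamma_N$, $N\ge n_c-m+2$, are nonzero. In particular, they are positive for almost every $x$.*

The difficulty is that (3) is evaluated only along LQR trajectories, with a costate tied to the feedback gain. The proof in Appendix A.3 first extends a hypothetical identity $\sigma\equiv0$ to indefinite and singular weights. It then passes from feedback trajectories to arbitrary trajectories, where homogeneity gives a contradiction.

**Remark 1.** "Almost all weights" cannot be replaced by "all weights". For fixed weights, the scalar nonlinearity $d=(u-K_0x)^2$ gives $\Gamma=0$. Invertibility of $A_0$ cannot be dropped either. For $x^+=x^2+u$ we have $\bar x_1=0$, so $\Gamma=0$ for all weights.

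### 3.2 The accuracy–optimality inequality

We need one lemma about the model and one about the plant. They are proved in Appendices A.1 and A.2.

**Lemma 1.** *Every Koopman LQR satisfies*
$$\|\Pi\hat y\|\le\eta\|\hat y\|,\qquad \varepsilon(x)\le\sum_{t\ge0}\|e_{\rm cl}(x_t)\|_P.$$
*If the model is consistent, then $\eta=0$, $KT=K_0$ and $A_KT=TF$.*

**Lemma 2.** *Let Assumption 1 hold and $k<\infty$. For small $x$, an optimal trajectory $y^*$ exists and satisfies*
$$y^*=\bar y+O(\|x\|^2),\qquad \langle y^*,h\rangle=-\sigma_x(h)+O(\|x\|^{k+1})\|h\|\quad(h\in\mathcal N).\tag{5}$$
*If $y$ is any trajectory of (1) from $x$ with $\|y\|\le1$, then $\Delta=y-y^*$ satisfies*
$$\|y\|^2-J^*(x)=(1+O(\|x\|))\|\Delta\|^2,\qquad \|\Delta-\Pi\Delta\|=O(\|y\|)\|\Delta\|.\tag{6}$$
*All constants depend only on $f,Q,R$.*

**Theorem 2.** *Let Assumption 1 hold and $k<\infty$. There are $r,c>0$, depending only on $f,Q,R$, such that every Koopman LQR, of any dimension, satisfies*
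$$\boxed{\ \sqrt{\mathcal E(x)}+\varepsilon(x)+c\,\eta\,\|x\|\ \ge\ \sqrt{\Gamma(x)}-c\|x\|^{k+1}\qquad(\|x\|\le r).\ }\tag{7}$$
*If the model is consistent and $e_{\rm cl}(x)=o(\|x\|^k)$, then*
$$\mathcal E(x)=\Gamma(x)+o(\|x\|^{2k}).\tag{8}$$

*Proof.* Inequality (7) is trivial unless $\mathcal E\le\Gamma$ and $\varepsilon\le\sqrt\Gamma$. In that case $\|y\|$ and $\|\hat y\|$ are $O(\|x\|)$, with constants independent of the model. By (5), $\|\Pi y^*\|=\sqrt\Gamma+O(\|x\|^{k+1})$. By (6) and Lemma 1,
$$\|\Pi y^*\|\le\|y^*-y\|+\|y-\hat y\|+\|\Pi\hat y\|\le(1+O(\|x\|))\sqrt{\mathcal E}+\varepsilon+O(\eta\|x\|).$$
Since $\sqrt{\mathcal E}=O(\|x\|^k)$, this proves (7).

For a consistent model, Lemma 1 shows that the closed loop is $x^+=Fx+o(\|x\|)$, which is locally exponentially stable. Thus $\|y\|=O(\|x\|)$ and $\varepsilon=o(\|x\|^k)$. Since $\Pi\hat y=0$, we obtain $\Pi y=o(\|x\|^k)$, and hence $\|\Pi\Delta\|=\sqrt\Gamma+o(\|x\|^k)$. Now (6) gives (8). ∎

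The next result shows that (7) is sharp and that none of its three terms can be removed.

**Proposition 1** (Sharpness). *Let Assumption 1 hold and $k<\infty$. Each of the following is achieved by a Koopman LQR with a polynomial dictionary of degree at most $k$:*

1. *the model is consistent and $e_{\rm cl},\varepsilon=O(\|x\|^{k+1})$, so that (8) holds;*
2. *the model is consistent and $\mathcal E=O(\|x\|^{2k+2})$;*
3. *$e_{\rm cl},\varepsilon=O(\|x\|^{k+1})$ and $\mathcal E=O(\|x\|^{2k+2})$.*

When $\Gamma\ne0$, a Koopman LQR can therefore beat order $2k$, but only by mispredicting its own closed loop or by misrepresenting the Jacobian.

**Proposition 2** (Comparison with Taylor LQR). *Suppose in addition that $(A_0,B_0)$ is controllable. The excess cost of Taylor LQR is $\Gamma_{\rm Tay}(x)+O(\|x\|^{2k+1})$, where*
$$\Gamma_{\rm Tay}(x)=\sum_{t\ge0}\|(p+q)(F^tx)\|^2_{W^{-1}},\qquad p(x)=B_0^{\mathsf T}\sum_{t\ge0}(F^{\mathsf T})^tP_0\,d_k(\bar y_t).$$

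Both propositions are proved in Appendix A.4. Taylor LQR misses the forecast term $p$ and the sensitivity term $q$. Accurate, consistent lifting recovers $p$ and misses $q$, which has the same degree.

### 3.3 When can Koopman LQR approach the optimum?

The constants in (7) do not depend on the model, so the inequality applies to sequences of growing dictionaries.

**Theorem 3.** *Let Assumption 1 hold with $f$ real analytic. For almost every $(Q,R)$, the following are equivalent.*

1. *There is a sequence of Koopman LQRs with $\eta\to0$, and with $\varepsilon(x)\to0$ and $\mathcal E(x)\to0$ for every $x$ in some neighborhood of the origin.*
2. *The plant has the form $\xi^+=A_1\xi+B_1u+f_1(\zeta)$, $\ \zeta^+=f_2(\zeta)$.*

*In particular, with a controllable linearization, statement 1 holds only for linear plants.*

Statement 2 is the control-affine preserved form that Shang et al. (2026) use to characterize exact, possibly infinite-dimensional, embeddings. Thus, once optimality is required, relaxing exactness for all inputs to asymptotic consistency and closed-loop accuracy admits no plants beyond that form.

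*Proof.* Suppose $k<\infty$. By Theorem 1 and homogeneity, the right side of (7) is positive at points arbitrarily close to zero, so statement 1 fails. If $k=\infty$, analyticity gives $\partial_sd\equiv0$, which is statement 2.

Conversely, assume statement 2. The residuals $w_t(x)=d(x_t,u_t)$ do not depend on the inputs. Near zero they satisfy $\|w_t(x)\|\le c\rho^t\|x\|^2$ with $\rho<1$, because $A_2$ is Schur. Take $\Psi=(x,w_0,\dots,w_{M-1})$ and the model
$$x^+=A_0x+B_0u+w_0,\qquad w_i^+=w_{i+1}\ \ (i<M-1),\qquad w_{M-1}^+=0.$$
It is stabilizable, observable and consistent, with $e=(0,\dots,0,w_M(x))$.

Let $Y(x,w)$ be the minimum-norm solution of $x_{t+1}=A_0x_t+B_0u_t+w_t$ with $x_0=x$. This is a bounded linear map $\mathbb R^n\times\ell^2\to\mathcal H$, independent of $M$. The optimal trajectory is $Y(x,w(x))$. The plan from a lifted state $z$ is $Y(z)$, with $z$ padded by zeros, so $\|z\|_P=\|Y(z)\|$. Hence $\|\hat y-y^*\|=O(\rho^M)$, and Lemma 1 gives $\varepsilon=O(\rho^M)$. Letting $M\to\infty$ proves statement 1. ∎

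## 4. Koopman MPC

### 4.1 Arbitrary terminal ingredients

Let $\mathcal X$ and $\mathcal U$ be neighborhoods of the origin. Koopman MPC solves
$$\begin{aligned}\min\ &\sum_{t=0}^{N-1}\left(\|Cz_t\|_Q^2+\|u_t\|_R^2\right)+V_{\rm f}(z_N)\\ \text{s.t. }&z_0=\Psi(x),\quad z_{t+1}=Az_t+Bu_t,\quad Cz_t\in\mathcal X,\quad u_t\in\mathcal U\ \ (t<N),\quad z_N\in\mathcal Z_{\rm f},\end{aligned}\tag{9}$$
and applies the first input. Let $y$ be the resulting plant trajectory and $\mathcal E$ its excess cost. We set $\mathcal E=\infty$ if (9) ever fails to have a solution.

Let $\hat y_t=(Cz_t,u_t)$, $t<N$, be the plan at time zero, and let $\varepsilon_N(x)$ be the norm of $y-\hat y$ on $t<N$. This error reflects both model error and replanning.

**Theorem 4.** *Let Assumption 1 hold and $k<\infty$. There are $r,c>0$, depending only on $f,Q,R,\mathcal X,\mathcal U$, such that*
$$\sqrt{\mathcal E(x)}+\varepsilon_N(x)\ge\sqrt{\Gamma_N(x)}-c\|x\|^{k+1}\qquad(\|x\|\le r)$$
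*for every consistent model, every horizon $N$, every real-valued terminal cost $V_{\rm f}$ and every terminal set $\mathcal Z_{\rm f}$.*

By Theorem 1, the bound is nontrivial for almost all weights once $N\ge n_c-m+2$.

*Proof.* We may assume $\mathcal E\le\Gamma_N$ and $\varepsilon_N\le\sqrt{\Gamma_N}$. Extend $\hat y$ by zero. Then $\|y\|,\|\hat y\|=O(\|x\|)$ uniformly, so the plan lies in the interior of $\mathcal X\times\mathcal U$ for small $r$.

Let $h\in\mathcal N_N$. By (2), adding a small multiple of $(Th_t^x,h_t^u)$ to the optimizer gives another model trajectory with the same $z_0$ and $z_N$. It is feasible and has the same terminal cost. Optimality gives $\langle\hat y,h\rangle=0$, so $\Pi_N\hat y=0$. Therefore
$$\|\Pi_Ny^*\|\le\|y^*-y\|+\varepsilon_N,$$
and (5) and (6) finish the proof. ∎

### 4.2 Stabilizing Koopman MPC

The scheme of Shang et al. (2025) uses $V_{\rm f}(z)=z^{\mathsf T}\hat Pz$, where $\hat P-A_K^{\mathsf T}\hat PA_K\succeq C^{\mathsf T}QC+K^{\mathsf T}RK$. This implies $\hat P\succeq P$. For such terminal costs, the obstruction holds at every horizon and involves only the one-step error.

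**Theorem 5.** *Let Assumption 1 hold and $k<\infty$. Consider (9) with a consistent model that admits a Koopman LQR. Let $N\ge1$, $V_{\rm f}(z)=z^{\mathsf T}\hat Pz$ with $\hat P\succeq P$, and $0\in\operatorname{int}\mathcal Z_{\rm f}$. Then one of the following holds.*

1. *There are $K'\ne K_0$ and $c>0$ such that $\mathcal E(x)\ge c\|(K'-K_0)x\|^2-o(\|x\|^2)$.*
2. *The MPC law equals the Koopman LQR near the origin. If its one-step closed-loop error is $o(\|x\|^k)$, then $\mathcal E(x)=\Gamma(x)+o(\|x\|^{2k})$.*

*Hence, if $\Gamma\ne0$, no such scheme has both one-step closed-loop error $o(\|x\|^k)$ and excess cost $o(\|x\|^{2k})$.*

*Proof.* Near zero all constraints are inactive. Put $v_t=u_t-Kz_t$, $W_z=R+B^{\mathsf T}PB$ and $S=\hat P-P\succeq0$. The objective equals
$$\|z_0\|_P^2+\sum_{t<N}\|v_t\|^2_{W_z}+z_N^{\mathsf T}Sz_N.$$
Stationarity gives $W_zv_t=-(A_K^{N-1-t}B)^{\mathsf T}Sz_N$. Define
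$$\mathcal G=\sum_{t<N}A_K^tBW_z^{-1}(A_K^tB)^{\mathsf T},\qquad \tilde S=S(I+\mathcal GS)^{-1}\succeq0,\qquad L=A_K^{N-1}B.$$
Then $v_0=-W_z^{-1}L^{\mathsf T}\tilde SA_K^Nz_0$.

If $\tilde SL=0$, then $v_0=0$, and statement 2 follows from Theorem 2. Otherwise $L^{\mathsf T}\tilde SL\ne0$. Lemma 1 gives $A_K^NT\,F^{-1}B_0=L$, so $L^{\mathsf T}\tilde SA_K^NT\ne0$. The MPC law is therefore $K'x+o(\|x\|)$ with $K'\ne K_0$. The first optimal input is $K_0x+O(\|x\|^2)$ by (5). Statement 1 now follows from (6) when $\|y\|\le1$, and is immediate otherwise. ∎

**Remark 2** (Comparison with existing results). Koopman control guarantees usually assume a small model error and deduce stability (Shang et al., 2025; Strässer et al., 2025) or estimate the deviation from optimality (arXiv:2512.10270). Shang et al. (2026) and Heeg and Worthmann (2026) establish limits on modeling. Abuduweili and Liu (2026) prove $KT=K_0$ for their tangent-invariant models and observe that any benefit of lifting must arise beyond first order. Theorem 2 and Proposition 2 compute that benefit.

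The condition $\Pi\hat y=0$ is the frozen-Jacobian optimality condition of zero-order MPC (Bock et al., 2007). Zanelli et al. (2016) bound the suboptimality of that method from above by $O(\|x\|^4)$, and Kamaldar (2026) studies a related gap for frozen state-dependent coefficients. Lemma 2 is a perturbation calculation in the tradition of Al'brekht (1961) and Lukes (1969). To our knowledge, the nonvanishing of $\Gamma$ for every plant, the lower bounds uniform over dictionaries, and the converse in Theorem 3 are new.

## 5. Examples

**Inverted pendulum.** The pendulum of Shang et al. (2025) has state $(\theta,\omega)$, order $k=3$, and $d_3=-\beta\theta^3B_0$ with $\beta>0$. There is an $h\in\mathcal N_3$ whose angle equals one at $t=2$ and zero otherwise. Since $B_0^{\mathsf T}P_0\bar x_{t+1}=-RK_0\bar x_t$,
$$\sigma_x(h)=3\beta R\,(K_0\bar x_2)\,\bar\theta_2^{\,2}.$$
This polynomial is nonzero because $F$ is invertible and $K_0\ne0$. Thus $\Gamma_N\ne0$ for all weights and all $N\ge3$. Every consistent Koopman LQR with $e_{\rm cl}=o(\|x\|^3)$ has an excess cost of leading order six. Taylor LQR already achieves $O(\|x\|^6)$.

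**Scalar plants.** Let $x^+=ax+bu+\beta x^k$, with $a>0$ and $b\beta\ne0$. Summing the geometric series gives $p=bP_0\beta x^k/(1-F^{k+1})$ and $q=kF^{k+1}p$. Hence
$$\frac{\Gamma}{\Gamma_{\rm Tay}}=\left(\frac{kF^{k+1}}{1+kF^{k+1}}\right)^2.$$
Under fast sampling $F\to1$, and the ratio tends to $(k/(k+1))^2$. For a cubic nonlinearity, every model covered by (8) then retains $9/16$ of the leading excess cost of Taylor LQR.

**Accuracy can increase the cost.** Let $n=m=2$, $Q=R=I$, and
$$x^+=\exp(x^{(1)}\Omega)(x+u),\qquad \Omega=\begin{bmatrix}0&-1\\1&0\end{bmatrix},$$
where $x^{(1)}$ is the first coordinate of $x$. Since $\|x^+\|=\|x+u\|$, the Bellman equation is solved by $\phi\|x\|^2$, with $\phi=(1+\sqrt5)/2$. Taylor LQR is therefore globally optimal.

Here $k=2$, and $h=((0,v),(v,-v),0,\dots)$ gives $\sigma_x(h)=\phi^{-1}x^{(1)}x^{\mathsf T}\Omega v$. So $\Gamma(x)>0$ whenever $x^{(1)}\ne0$. Every consistent Koopman LQR with $e_{\rm cl}=o(\|x\|^2)$ has a nonzero quartic excess cost, while Taylor LQR has none.

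## 6. Conclusions

Under Assumption 1, all consistent Koopman LQRs with closed-loop error $o(\|x\|^k)$ have the same leading excess cost. For almost all weights it is nonzero whenever some nonlinear Taylor term involves a steerable variable. For these plants, improving prediction and improving control eventually conflict, whatever the size of the dictionary.

The results are local, and they concern linear lifted models with a stage cost on the physical state. Bilinear models and stage costs on other observables are not covered. The term $q$ in (4) identifies what such extensions need to recover.

## References

- A. Abuduweili and C. Liu. Making Koopman control guarantees hold on robots. arXiv:2611.20402, 2026.
- E. G. Al'brekht. On the optimal stabilization of nonlinear systems. *J. Appl. Math. Mech.* 25, 1961.
- H. G. Bock, M. Diehl, E. Kostina and J. P. Schlöder. Constrained optimal feedback control of systems governed by large differential algebraic equations. In *Real-Time PDE-Constrained Optimization*, SIAM, 2007.
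- J. Heeg and K. Worthmann. Limitations of LTI Koopman modeling for nonlinear control systems. arXiv:2604.25290, 2026.
- M. Heymann. Comments on "On pole assignment in multi-input controllable linear systems". *IEEE Trans. Automat. Control* 13, 1968.
- M. Kamaldar. Iterative state- and control-dependent model predictive control: A Jacobian-free formulation for constrained nonlinear systems. arXiv:2608.15322, 2026.
- M. Korda and I. Mezić. Linear predictors for nonlinear dynamical systems: Koopman operator meets model predictive control. *Automatica* 93, 2018.
- D. L. Lukes. Optimal regulation of nonlinear dynamical systems. *SIAM J. Control* 7, 1969.
- *Optimality deviation using the Koopman operator.* arXiv:2512.10270, 2025.
- X. Shang, J. Cortés and Y. Zheng. On the exponential stability of Koopman model predictive control. arXiv:2511.02008, 2025.
- X. Shang, M. Haseli, J. Cortés and Y. Zheng. On the existence of Koopman linear embeddings for controlled nonlinear systems. arXiv:2602.14537, 2026.
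- R. Strässer et al. An overview of Koopman-based control: From error bounds to closed-loop guarantees. arXiv:2509.02839, 2025.
- O. Taussky and H. Zassenhaus. On the similarity transformation between a matrix and its transpose. *Pacific J. Math.* 9, 1959.
- A. Zanelli, R. Quirynen and M. Diehl. An efficient inexact NMPC scheme with stability and feasibility guarantees. *IFAC-PapersOnLine* 49(18), 2016.

## Appendix A. Technical proofs

### A.1 Proof of Lemma 1

The Riccati equation gives $RK+B^{\mathsf T}PA_K=0$ and $P=C^{\mathsf T}QC+A_K^{\mathsf T}PA$. Thus, for all $z,z',v$,
$$z^{\mathsf T}Pz'=(Cz)^{\mathsf T}QCz'+(Kz)^{\mathsf T}Rv+(A_Kz)^{\mathsf T}P(Az'+Bv).$$
Telescoping shows that the plan from $z$ has norm $\|z\|_P$ and is orthogonal to $\mathcal N_{\rm mod}$. The first inequality follows.

The lifted closed-loop states satisfy $z_{t+1}=A_Kz_t+e_{\rm cl}(x_t)$. Hence $y-\hat y$ is the sum over $t$ of the plans from $e_{\rm cl}(x_t)$, each delayed by $t+1$ steps. This gives the second inequality.

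For a consistent model, (2) lifts each $h\in\mathcal N$ to the model trajectory $(Th^x_t,h^u_t)$, so $\eta=0$. Also $A_KT=T(A_0+B_0KT)$. The plan from $Tx$ is therefore a trajectory of the linearized plant from $x$ that is orthogonal to $\mathcal N$. It must equal the minimum-norm trajectory $\bar y$, so $KT=K_0$ and $A_KT=TF$. ∎

### A.2 Proof of Lemma 2

Write $(Dy)_t=x_{t+1}-A_0x_t-B_0u_t$, and apply $d$ entrywise. Plant trajectories are the solutions of $Dy=d(y)$. Let $\mathcal H_0=\{h\in\mathcal H:h_0^x=0\}$. Since $F$ is Schur,
$$h\mapsto\big(Dh,\ (h_t^u-K_0h_t^x)_t\big)\ \text{ is an isomorphism }\mathcal H_0\to\ell^2\times\ell^2.\tag{10}$$
In particular, $D$ has a bounded right inverse with values in $\mathcal H_0$, and $\|h-\Pi h\|=O(\|Dh\|)$ on $\mathcal H_0$. On bounded sets, $d:\mathcal H\to\ell^2$ has a Lipschitz derivative, which vanishes at zero.

For small $x$, Taylor LQR has cost $O(\|x\|^2)$. A minimizing sequence is therefore bounded. A weakly convergent subsequence converges entrywise, so its limit is an optimal trajectory $y^*$, with $\|y^*\|=O(\|x\|)$.

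The operator $D-d'(y^*)$ on $\mathcal H_0$ has a uniformly bounded right inverse. The multiplier rule gives $\lambda\in\ell^2$, with $\|\lambda\|=O(\|x\|)$, such that
$$\langle y^*,h\rangle=\sum_t\lambda_{t+1}^{\mathsf T}\big(Dh-d'(y^*)h\big)_t\qquad(h\in\mathcal H_0).\tag{11}$$
For the linearized plant, the corresponding identity is $\langle\bar y,h\rangle=\sum_t(P_0\bar x_{t+1})^{\mathsf T}(Dh)_t$.

Taking $h\in\mathcal N$ gives $\Pi(y^*-\bar y)=O(\|x\|^2)$. Since also $D(y^*-\bar y)=O(\|x\|^2)$, we obtain $y^*-\bar y=O(\|x\|^2)$. Subtracting the two identities and using the right inverse of $D$ gives $\lambda-P_0\bar x=O(\|x\|^2)$ in $\ell^2$.

Elements of $\mathcal N$ have zero $\zeta$-component, and $\partial_sd(y_t)=\partial_sd_k(y_t)+O(\|y_t\|^k)$ by Definition 1. Substituting these estimates in (11) proves (5).

Finally, (11) with $h=\Delta$ gives
$$\|y\|^2-\|y^*\|^2=\|\Delta\|^2+2\sum_t\lambda_{t+1}^{\mathsf T}\big(d(y)-d(y^*)-d'(y^*)\Delta\big)_t.$$
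The sum is $O(\|x\|\|\Delta\|^2)$. Moreover $D\Delta=d(y)-d(y^*)=O(\|y\|\|\Delta\|)$, because $\|y^*\|\le\|y\|$. This proves (6). ∎

### A.3 Proof of Theorem 1

Set $\nu=n_c-m+1$ and $Z=A_1^{-1}B_1$. A *segment* is a sequence $s_t=(\xi_t,u_t)$, $0\le t\le\nu$, satisfying $\xi_{t+1}=A_1\xi_t+B_1u_t$ for $t<\nu$. Segments form a finite-dimensional vector space. We identify elements of $\mathcal N$ with their steerable parts.

For a unit vector $b\in\mathbb R^m$, define the linear space of gains
$$\mathcal K_b=\{K_1\in\mathbb R^{m\times n_c}:\ b^{\mathsf T}K_1Z\in\mathbb Rb^{\mathsf T}\}.$$
A *$b$-segment* is a segment with $u_t=K_1\xi_t$ for some $K_1\in\mathcal K_b$.

**Lemma 3.** *Let $g_0,\dots,g_\nu$ be polynomials. If $\sum_{t=0}^\nu g_t(s_t)$ vanishes on all $b$-segments, then it vanishes on all segments.*

*Proof.* We first show that a generic segment has the following four properties.

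- (i) The vectors $\xi_1,\dots,\xi_{\nu-1}$ and the columns of $Z$ form a basis of $\mathbb R^{n_c}$.
- (ii) The vectors $\xi_1,\dots,\xi_\nu$ and a basis of $Z(b^\perp)$ form a basis of $\mathbb R^{n_c}$.
- (iii) The $n_c+1$ equations $\kappa Z=-b^{\mathsf T}$ and $\kappa\xi_t=b^{\mathsf T}u_t$, $0\le t<\nu$, for a row vector $\kappa$ have a nonsingular augmented matrix. In particular, they have no solution.
- (iv) If $m\ge2$, the vectors $\xi_0,\dots,\xi_\nu$ are linearly independent.

Each property is the nonvanishing of a polynomial, so it suffices to realize each one separately. Since $A_1$ is invertible, trajectories can be extended backward and shifted in time.

For (i), we use a construction like that of Heymann (1968). Start at $\xi_0=0$ and let
$$V_i=\operatorname{ran}B_1+\operatorname{span}(A_1\xi_1,\dots,A_1\xi_i).$$
Suppose no choice of $\xi_{i+1}\in A_1\xi_i+\operatorname{ran}B_1$ gives $A_1\xi_{i+1}\notin V_i$. Then $V_i$ contains $A_1\operatorname{ran}B_1$ and $A_1^2\xi_i$. It also contains $A_1^2\xi_l=A_1\xi_{l+1}-A_1B_1u_l$ for $l<i$. So $V_i$ is $A_1$-invariant, and by controllability it is the whole space. We can thus raise the dimension at each of the first $n_c-m$ steps. Applying $A_1^{-1}$ gives (i).

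For (ii), arrange that $\xi_2,\dots,\xi_\nu$ and $Z$ form a basis, add a large multiple of $(-Zb,b)$ to $s_1$, and choose a predecessor $s_0$. For (iii), arrange that $\xi_0,\dots,\xi_{\nu-2}$ and $Z$ form a basis. All equations but the last then determine $\kappa$, and $u_{\nu-1}$ can be chosen to violate the last. For (iv), start from (ii) and add a large multiple of $(-Zv,v)$ to $s_0$, where $0\ne v\perp b$.

Now fix a segment with all four properties. By (i), there are row vectors $\vartheta$ and $\kappa_1$ with
$$\vartheta Z=b^{\mathsf T},\quad\vartheta\xi_t=0,\qquad \kappa_1Z=-b^{\mathsf T},\quad\kappa_1\xi_t=b^{\mathsf T}u_t\qquad(1\le t<\nu).$$
Property (ii) gives $\vartheta\xi_\nu\ne0$. Property (iii) gives $\gamma:=b^{\mathsf T}u_0-\kappa_1\xi_0\ne0$.

Deform only the two ends of the segment:
$$s_0(\alpha)=(\xi_0-\alpha Zb,\ u_0+\alpha b),\qquad s_\nu(\beta)=(\xi_\nu,\ u_\nu+\beta b).$$
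The result is a segment for all $\alpha,\beta$. For $\alpha\ne\vartheta\xi_0$, put
$$\kappa(\alpha)=\kappa_1+\frac{\gamma}{\vartheta\xi_0-\alpha}\,\vartheta,\qquad \beta(\alpha)=\kappa(\alpha)\xi_\nu-b^{\mathsf T}u_\nu.$$
The segment with parameters $(\alpha,\beta(\alpha))$ satisfies $b^{\mathsf T}u_t=\kappa(\alpha)\xi_t$ at every time, and $\kappa(\alpha)Z\in\mathbb Rb^{\mathsf T}$. If $m\ge2$, property (iv) persists for all but at most one $\alpha$, so the input components in $b^\perp$ can also be interpolated by a linear feedback. We therefore have a $b$-segment, and
$$g_0(s_0(\alpha))+\sum_{0<t<\nu}g_t(s_t)+g_\nu\big(s_\nu(\beta(\alpha))\big)=0$$
for all but finitely many $\alpha$.

As $\alpha\to\infty$, $\beta(\alpha)$ converges. The polynomial $g_0(s_0(\alpha))$ is therefore bounded at infinity, hence constant. Since $\gamma\,\vartheta\xi_\nu\ne0$, the function $\beta(\alpha)$ takes infinitely many values. The identity thus holds as a polynomial identity in $\beta$. Setting $\beta=0$ proves the claim for generic segments, and continuity proves it for all. ∎

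**Lemma 4.** *Let $a\ne0$ be a linear form in $s$. Let $\varphi(s,\zeta)$ be a scalar polynomial, homogeneous of degree $j\ge1$ in $s$. Suppose that, for some unit vector $b$,*
$$\sum_{t=0}^\nu a(s_t)\,\partial_s\varphi(s_t,A_2^t\zeta)\,h_t=0$$
*for all $b$-segments, all $\zeta$ and all $h\in\mathcal N_{\nu+1}$. Then $\varphi=0$.*

*Proof.* By Lemma 3, the identity holds for all segments. Let $\mathcal T$ be the space of finitely supported trajectories of $(A_1,B_1)$ indexed by $\mathbb Z$.

The matrix $[B_1,\dots,A_1^{\nu-1}B_1]$ has rank $n_c$. Hence every $(0,v)$ is the first entry of an element of $\mathcal N_{\nu+1}$. Subtracting shifts of such elements from left to right writes any $h\in\mathcal T$ as a finite sum of shifts of elements of $\mathcal N_{\nu+1}$. With $\zeta_t=A_2^t\zeta$, $t\in\mathbb Z$, it follows that
$$\sum_ta(s_t)\,\partial_s\varphi(s_t,\zeta_t)\,h_t=0\qquad(s,h\in\mathcal T).\tag{12}$$

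Take $h=s$. Euler's identity gives $\sum_ta(s_t)\varphi(s_t,\zeta_t)=0$ on $\mathcal T$. Differentiating this in a direction $h\in\mathcal T$ and subtracting (12) gives
$$\sum_ta(h_t)\,\varphi(s_t,\zeta_t)=0\qquad(s,h\in\mathcal T).$$

By controllability, every point occurs as an entry of an element of $\mathcal T$. Choose $h$ for which the sequence $a(h_t)$ is nonzero. If the finitely supported sequence $\varphi(s_t,\zeta_t)$ were nonzero, we could shift $h$ to align the first nonzero $a(h_t)$ with the last nonzero $\varphi(s_t,\zeta_t)$. The sum would then have exactly one nonzero term, which is impossible. Thus $\varphi(s_0,\zeta)=0$ for all $s_0$ and $\zeta$. ∎

**Proof of Theorem 1.** The matrices $P_0$ and $K_0$ are real analytic in $(Q,R)$. The condition $\Gamma_{\nu+1}\equiv0$ is therefore the vanishing of finitely many analytic functions on the connected open set of weights. Since $\Gamma_{\nu+1}\le\Gamma_N\le\Gamma$ for $N\ge\nu+1$, it suffices to show that this condition does not hold for all weights. Suppose that it does.

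*Step 1: extension to indefinite weights.* For symmetric $P$ and invertible symmetric $W$, define
$$R=W-B_0^{\mathsf T}PB_0,\qquad Q=P-A_0^{\mathsf T}PA_0+A_0^{\mathsf T}PB_0W^{-1}B_0^{\mathsf T}PA_0.$$
Near any pair $(P,W)$ arising from positive definite weights, these $Q,R$ are positive definite and $P$ is their stabilizing Riccati solution. Thus the identity
$$\sum_{t=0}^\nu(Px_{t+1})^{\mathsf T}\partial_sd_k(y_t)\,h_t=0\qquad(h\in\mathcal N_{\nu+1})\tag{13}$$
holds along the linearized closed loop with gain $-W^{-1}B_0^{\mathsf T}PA_0$, for an open set of pairs $(P,W)$. It is rational in $(P,W)$, so it holds for all symmetric $P$ and all invertible symmetric $W$.

*Step 2: reduction to the controllable part.* Let $j\ge1$ be the degree of $d_k$ in $s$. Let $(\varphi_1,\varphi_2)\ne0$ be the part of $d_k$ that is homogeneous of degree $j$ in $s$, split into its $\xi$- and $\zeta$-rows. Write $P(\xi,0)=(P_1\xi,P_2\xi)$. Apply (13) to the initial state $(\tau\xi,\zeta)$ and take the coefficient of $\tau^j$:
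$$\sum_{t=0}^\nu\Big[(P_1\xi_{t+1})^{\mathsf T}\partial_s\varphi_1(s_t,A_2^t\zeta)+(P_2\xi_{t+1})^{\mathsf T}\partial_s\varphi_2(s_t,A_2^t\zeta)\Big]h_t=0.\tag{14}$$
Here $s_t$ is any trajectory of $(A_1,B_1)$ under the feedback $K_1$ determined by
$$WK_1+B_1^{\mathsf T}P_1A_1=0,\tag{15}$$
and $P_2$ is arbitrary.

*Step 3: extension to singular weights.* Fix any $K_1$. If $W$ and $WK_1Z$ are symmetric, then (15) has a symmetric solution $P_1$. Indeed, with $U=-WK_1A_1^{-1}$ and a left inverse $B_1^+$, take
$$P_1=U^{\mathsf T}B_1^++(B_1^+)^{\mathsf T}U-(B_1^+)^{\mathsf T}UB_1B_1^+.$$
For every real square matrix $M$, there is an invertible real symmetric $W$ such that $WM$ is symmetric (Taussky and Zassenhaus, 1959). Hence the linear space of symmetric solutions $(P_1,W)$ of (15) contains a pair with $W$ invertible. Such pairs are then dense in that space. By continuity, (14) holds for every symmetric solution of (15).

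*Step 4: three choices of weights.*

1. Take $W=0$, $P_1=0$ and $P_2=vw^{\mathsf T}$ with $w\ne0$. Any $K_1$ is allowed. Lemma 4, with $a(s)=w^{\mathsf T}(A_1\xi+B_1u)$, gives $v^{\mathsf T}\varphi_2=0$. Thus $\varphi_2=0$.

2. Take $W=0$ and $P_1=vv^{\mathsf T}$, where $v\ne0$ and $v^{\mathsf T}B_1=0$. Again any $K_1$ is allowed. Lemma 4, with $a(s)=v^{\mathsf T}A_1\xi$, gives $v^{\mathsf T}\varphi_1=0$. Thus $\varphi_1=B_1\psi$ for a polynomial map $\psi$.

3. Take $W=bb^{\mathsf T}$ and $K_1\in\mathcal K_b$, with $b^{\mathsf T}K_1Z=\varrho b^{\mathsf T}$. Step 3 supplies $P_1$, and (15) gives
$$B_1^{\mathsf T}P_1\xi_{t+1}=-(1+\varrho)(b^{\mathsf T}u_t)\,b.$$
Gains with $\varrho\ne-1$ are dense in $\mathcal K_b$. So Lemma 4 applies with $a(s)=b^{\mathsf T}u$ and gives $b^{\mathsf T}\psi=0$. Since $b$ is arbitrary, $\psi=0$.

This contradicts $(\varphi_1,\varphi_2)\ne0$. ∎

### A.4 Proofs of Propositions 1 and 2

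*An accurate, consistent model.* Let $w(x)$ list the monomials in $\zeta$ of degrees $2,\dots,k-1$ and all monomials in $x$ of degree $k$. The terms $d_j$ with $j<k$ depend only on $\zeta$. There are consequently matrices $E,G$ such that every law $\pi(x)=K_0x+O(\|x\|^2)$ satisfies
$$d(x,\pi(x))=Ew(x)+O(\|x\|^{k+1}),\qquad w(f(x,\pi(x)))=Gw(x)+O(\|x\|^{k+1}).\tag{16}$$
The matrix $G$ is block triangular, with symmetric powers of $A_2$ and $F$ on its diagonal. It is therefore Schur and invertible.

Take $\Psi=(x,w)$ and the model $x^+=A_0x+B_0u+Ew$, $w^+=Gw$. It is consistent, stabilizable and detectable. The off-diagonal block of its Riccati equation gives the law
$$\pi_1(x)=K_0x-W^{-1}B_0^{\mathsf T}Xw(x),\qquad X=P_0E+F^{\mathsf T}XG.\tag{17}$$
By (16), $e_{\rm cl}=O(\|x\|^{k+1})$. Lemma 1 and local exponential stability prove part 1 of Proposition 1. They also show that the closed-loop trajectory $y^1$ satisfies $\Pi y^1=O(\|x\|^{k+1})$.

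*Perturbing the law.* Let $y$ be the plant trajectory under $\pi_1+v$, where $v$ is a homogeneous polynomial map of degree $k$. By (10), $y=\bar y+O(\|x\|^2)$.

The image of $y-y^1$ under (10) is $(0,(v(x_t))_t)+O(\|x\|\|y-y^1\|)$. Hence, up to $O(\|x\|^{k+1})$, the difference $y-y^1$ is the element of $\mathcal N$ with coordinates $v(F^tx)$. By (5), $\Pi y^*$ has coordinates $-W^{-1}q(F^tx)$ to the same accuracy. Thus (6) gives
$$\sqrt{\mathcal E(x)}=\Big(\sum_t\big\|(v+W^{-1}q)(F^tx)\big\|_W^2\Big)^{1/2}+O(\|x\|^{k+1}).\tag{18}$$

In the controllable case, (17) reads $\pi_1=K_0x-W^{-1}p$. Taking $v=W^{-1}p$ proves Proposition 2.

In general, taking $v=-W^{-1}q$ gives a law $\pi_2=K_0x+K_ww(x)$ with $\mathcal E=O(\|x\|^{2k+2})$. It remains to realize $\pi_2$ as a Koopman LQR in two ways.

*Part 2.* Since $B_0^{\mathsf T}$ is onto, we can choose $X'$ with $-W^{-1}B_0^{\mathsf T}X'=K_w$. In the model above, replace $E$ by $P_0^{-1}(X'-F^{\mathsf T}X'G)$. The model remains consistent, and by (17) its law is $\pi_2$.

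*Part 3.* Put
$$C=[I\ \ 0],\qquad K=[K_0\ \ K_w],\qquad A_K=\begin{bmatrix}F&E+B_0K_w\\0&G\end{bmatrix}.$$
Pass to the quotient by the unobservable subspace of $A_K$ for the output $(Cz,Kz)$. The matrix $A_K$ remains Schur and invertible, and the solution of
$$P=C^{\mathsf T}QC+K^{\mathsf T}RK+A_K^{\mathsf T}PA_K$$
is positive definite.

Define $B=-P^{-1}A_K^{-\mathsf T}K^{\mathsf T}R$ and $A=A_K-BK$. Then $RK+B^{\mathsf T}PA_K=0$, so $P$ is the stabilizing Riccati solution of this model and its law is $\pi_2$. By (16),
$$e_{\rm cl}(x)=\Psi(f(x,\pi_2(x)))-A_K\Psi(x)=O(\|x\|^{k+1}).$$
Since $\pi_2$ is locally exponentially stabilizing, Lemma 1 gives $\varepsilon=O(\|x\|^{k+1})$. ∎
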